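# The Counting Bound versus the Statistical Capacity of Networks with Discrete Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $W$ binary weights can memorize at most about $W$ random labels. We show that one-layer and two-layer threshold networks with a fixed number $K$ of first-layer units miss this counting bound by a constant factor under **every** input distribution, when the samples are drawn independently and labelled by fair coins. Specifically, let the $W=KN$ first-layer weights lie in a fixed finite set $\mathcal A$ with at least two elements. For each error tolerance $0\le\epsilon<\frac12$ and all large $N$, the statistical capacity is at most $(1-cK^{-16})\,W\log_2|\mathcal A|/(1-H_2(\epsilon))$. The constant $c>0$, which is small and is not computed, depends only on $\mathcal A$.

The proof rests on a general relationship. Memorization close to the counting bound yields a nearly uniform prior under which almost no generalization takes place. We show that these networks admit no such prior. One consequence is that a neuron with binary inputs, binary weights and an integer threshold has a zero-error capacity below its VC-dimension by a constant factor, under all distributions.

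## 1 Introduction

The statistical capacity of a network depends on the input distribution, while its VC-dimension does not. Ji and Psaltis (1992) used this freedom to bound the VC-dimension from below: one selects a distribution and evaluates the capacity for random labels. Their upper bounds for binary weights come from counting networks. In this work we ask how close the first procedure can come to the second when both the distribution and the training rule are chosen optimally.

For $W$ binary weights and error tolerance $\epsilon$, counting limits the capacity $C_\epsilon^-$ to $(1+o(1))W/(1-H_2(\epsilon))$, where $H_2$ is the binary entropy in bits. We prove that for a fixed number $K$ of first-layer units, fixed $\epsilon<\frac12$ and large $W$,

$$\sup_D\, C_\epsilon^-\ \le\ \Big(1-\frac{c}{K^{16}}\Big)\frac{W}{1-H_2(\epsilon)} .\tag{1}$$

The supremum is over all input distributions, and $c>0$ is an absolute constant. In particular, no distribution allows a single neuron with $N$ binary weights to store more than $(1-c)N$ independent samples without error. Since $D$ is arbitrary, no fixed preprocessing of the inputs can remove the loss. The same result holds for any finite set of weight values.

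Bounds of this kind are known for special distributions. For one neuron at $\epsilon=0$, with inputs uniform on the cube, Kim and Roche (1998) obtained $0.9963N$ and Talagrand (1999) obtained $(1-c)N$. For Gaussian inputs, Altschuler and Tikhomirov (2024) proved the bound $0.847N$. The value $0.833N$ predicted by Krauth and Mézard (1989) was established, subject to numerical conditions, by Ding and Sun (2019) and Huang (2024). Shmalo (2026) reports a computer verification of those conditions. Nakajima and Sun (2023) proved universality for independent subgaussian coordinates. For committee trees with Gaussian inputs, a gap was predicted by the replica method (Mimura and Okada, 2006). To our knowledge, no bound below the counting bound has been published for arbitrary distributions, even for one binary neuron.

The gap in (1) does not come from a shortage of dichotomies. At $\epsilon=0$, suitably designed sets of inputs attain the counting bound asymptotically (Section 3.5). The theorem shows that independent sampling cannot imitate these designs.

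## 2 A Relationship Between Memorization and Generalization

### 2.1 Definition of the Networks and Their Capacity

Entropy $H$ and relative entropy $\mathrm{KL}$ are measured in nats. Let $\mathrm{sgn}(a)=1$ for $a>0$ and $-1$ otherwise. Fix a finite set $\mathcal A\subset\mathbb R$ with $|\mathcal A|\ge2$. An input is $x=(x^1,\dots,x^K)\in(\mathbb R^N)^K$, and a network computes

$$F\big(\mathrm{sgn}(w_1\cdot x^1-t_1),\dots,\mathrm{sgn}(w_K\cdot x^K-t_K)\big),\qquad w_l\in\mathcal A^N,\quad t_l\in\mathbb R .\tag{2}$$

Here $F:\{\pm1\}^K\to\{\pm1\}$ is *unate*: in each variable it is either nondecreasing or nonincreasing. Every threshold unit with real weights is unate. All of $w$, $t$ and $F$ may be trained, and $W=KN$.

The case $K=1$ contains the single neuron. Taking $x^1=\dots=x^K$ gives fully connected networks, including the $(N-2L-1)$ networks of Ji and Psaltis with $K=2L$. Tree architectures and overlapping receptive fields are also covered.

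Draw $M$ inputs independently from a distribution $D$, and label them by independent fair signs. Let $P_\epsilon(M)$ be the probability that some network misclassifies at most $\epsilon M$ of them. The capacity $C_\epsilon^-$ is the largest $M$ with $P_\epsilon(M)\ge1-\eta$, for a fixed $\eta\in(0,1)$. It bounds the capacity of every particular training rule.

For $0\le\epsilon<\frac12$, put $\rho=1-2\epsilon$ and

$$R(\epsilon)=(1-H_2(\epsilon))\ln2=\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)},\qquad\text{so that}\qquad \frac{\rho^2}2\le R(\epsilon)\le\rho^2\ln2 .\tag{3}$$

The *counting bound* is $M_\epsilon=W\ln|\mathcal A|/R(\epsilon)$.

### 2.2 A Measure of Generalization

For the rest of Section 2, let $\{f_w:w\in\mathcal W\}$ be any finite family of $\pm1$-valued classifiers. Let $u$ be the uniform distribution on $\mathcal W$. The *deficit* of a prior $\nu$ on $\mathcal W$ is

$$\Delta(\nu)=\mathrm{KL}(\nu\|u)=\ln|\mathcal W|-H(\nu).$$

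Let $\mathsf P_0$ be the law of the randomly labelled sample $S=((x_i,y_i))_{i\le M}$. For $0<\lambda\le1$, let $\mathsf P_{w,\lambda}$ have density $\prod_i(1+\lambda y_if_w(x_i))$ with respect to $\mathsf P_0$. Under this law the labels come from the teacher $f_w$, and each is flipped with probability $(1-\lambda)/2$. Define

$$J_\lambda(\nu)=\mathrm{KL}\Big(\sum_w\nu(w)\mathsf P_{w,\lambda}\,\Big\|\,\mathsf P_0\Big).$$

Let $b_i$ be the conditional mean of $y_{i+1}$ under the mixture, given $x_{i+1}$ and the first $i$ examples. The chain rule and (3) give

$$J_\lambda(\nu)\ge\frac12\sum_{i=0}^{M-1}\mathbb E\,b_i^2 .\tag{4}$$

Thus a small $J_\lambda(\nu)$ means that new labels can hardly be predicted from old ones.

We will repeatedly use the variational inequality

$$\mathbb E_QZ\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^Z.\tag{5}$$

### 2.3 A Relationship Between the Capacity and $J$

**Theorem 1** *Let $p>0$ be the probability under $\mathsf P_0$ that some $f_w$ makes at most $\epsilon M$ errors. Put*

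$$\Delta_0=\ln|\mathcal W|-MR(\epsilon)+\ln(1/p).$$

*Then there is a prior $\nu$ such that*

$$\Delta(\nu)\le\Delta_0,\qquad J_{\rho/2}(\nu)\le\ln(1/p)+\rho\sqrt{M\Delta_0}.\tag{6}$$

**Proof.** Condition $\mathsf P_0$ on the event in the statement, and choose a successful $w=w(S)$ by a fixed rule. Let $Q$ be the joint law of $(w,S)$, and let $\nu$ be the law of $w$.

If $f_w$ makes at most $\epsilon M$ errors on $S$, then

$$\frac{d\mathsf P_{w,\rho}}{d\mathsf P_0}(S)\ge(1+\rho)^{(1-\epsilon)M}(1-\rho)^{\epsilon M}=e^{MR(\epsilon)},$$

with $0^0=1$. Hence the density of $Q$ with respect to $u(w)\mathsf P_{w,\rho}(dS)$ is at most $e^{\Delta_0}$.

Now flip each label independently with probability $\frac14$. This preserves $\mathsf P_0$, turns $\mathsf P_{w,\rho}$ into $\mathsf P_{w,\rho/2}$, and turns $Q$ into a law $Q'$. Write $Q'_w$ for the conditional law of the sample given $w$. Data processing and the chain rule give

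$$\Delta(\nu)+\sum_w\nu(w)\,\mathrm{KL}(Q'_w\|\mathsf P_{w,\rho/2})\le\Delta_0 .\tag{7}$$

This proves the first inequality in (6). For the second, let

$$\Lambda(S)=\ln\sum_w\nu(w)\prod_i\big(1+\tfrac\rho2y_if_w(x_i)\big).$$

Replacing one example changes $\Lambda$ by at most $b=\ln\frac{1+\rho/2}{1-\rho/2}\le\rho\ln3$. Under any product law, the bounded differences inequality (McDiarmid, 1989) gives $\ln\mathbb Ee^{s(\mathbb E\Lambda-\Lambda)}\le s^2Mb^2/8$. Applying (5) and optimizing over $s>0$, we obtain

$$\mathbb E_{\mathsf P_{w,\rho/2}}\Lambda-\mathbb E_{Q'_w}\Lambda\le\rho\sqrt{M\,\mathrm{KL}(Q'_w\|\mathsf P_{w,\rho/2})}.$$

Average over $\nu$. By (7) and Jensen's inequality,

$$J_{\rho/2}(\nu)\le\mathbb E_{Q'}\Lambda+\rho\sqrt{M\Delta_0}.$$

The sample marginal of $Q'$ is at most $\mathsf P_0/p$, and $\mathbb E_{\mathsf P_0}e^\Lambda=1$. Therefore $\mathbb E_{Q'}\Lambda\le\ln\mathbb E_{Q'}e^\Lambda\le\ln(1/p)$. ∎

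### 2.4 A Lower Bound for $J$

To apply Theorem 1 we must show that $J$ is large for every prior of small deficit. The Hebb rule does this whenever the teacher is correlated with a feature space of small dimension. The space may depend on a little side information about the teacher.

**Lemma 1** *Let $w\sim\nu$, and let $U$ be a function of $w$. For each value of $U$, let $\Phi_U\subset L^2(D)$ be a subspace of dimension at most $m$, with orthogonal projection $\Pi_U$. Put $a=\mathbb E\|\Pi_Uf_w\|^2$. Then*

$$J_\lambda(\nu)\ge\frac{M(M-1)\lambda^4a^2}{4(m+M\lambda^2)}-H(U).\tag{8}$$

**Proof.** First suppose that $U$ is constant. Let $\psi(x)$ be the vector of values of an orthonormal basis of $\Phi_U$. Put $\mu_w=\mathbb E_x[f_w(x)\psi(x)]$, so that $|\mu_w|\le1$ and $\mathbb E|\mu_w|^2=a$. The Hebb vector $v_i=\sum_{j\le i}y_j\psi(x_j)$ satisfies

$$\mathbb E[y_{i+1}\,v_i\cdot\psi(x_{i+1})]=i\lambda^2a,\qquad\mathbb E\big(v_i\cdot\psi(x_{i+1})\big)^2=\mathbb E|v_i|^2\le im+i^2\lambda^2 .$$

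In the first expectation, $y_{i+1}$ may be replaced by $b_i$. Cauchy–Schwarz then gives $\mathbb Eb_i^2\ge i\lambda^4a^2/(m+M\lambda^2)$. Summing in (4) proves (8).

In general, let $\nu_U$ be the conditional prior. Then

$$J_\lambda(\nu)=\mathbb EJ_\lambda(\nu_U)-I(U;S)\ge\mathbb EJ_\lambda(\nu_U)-H(U).$$

Apply the first case to each $\nu_U$ and use the convexity of $a\mapsto a^2$. ∎

## 3 Bounds for the Capacity of Networks with Discrete Weights

### 3.1 The Bound and the Methodology

**Theorem 2** *There is $c=c(\mathcal A)>0$ with the following property. Fix $K\ge1$ and $0\le\epsilon<\frac12$, and put $c_K=cK^{-16}$. For all $N\ge N_0(\mathcal A,K,\epsilon)$, every distribution $D$ on $(\mathbb R^N)^K$, and every $M\ge(1-c_K)M_\epsilon$, the networks (2) satisfy*

$$P_\epsilon(M)\le e^{-c_KW}.$$

*Consequently $C_\epsilon^-\le(1-c_K)M_\epsilon$ for large $N$, uniformly in $D$.*

For uniformly random binary weights, the output of a threshold unit is correlated with a linear function of its weights (Gotsman and Linial, 1994). The difficulty is that the prior in Theorem 1 can live on an exponentially small set. Its weights may cancel all the large components of the inputs and leave the output to be decided by arbitrarily small ones. We deal with this in three steps.

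1) Rescale the inputs so that each unit's weighted sum splits into a low-dimensional part and a part of bounded mean square. The scale is chosen so that no prior of small deficit can make the sum negligible.

2) Reveal a little information about the teacher, so that the units become nearly independent and their low-dimensional parts are nearly known.

3) Use the monotonicity of $F$ to find the correlation required by Lemma 1.

In Sections 3.2 and 3.3 we make the following assumptions, which are removed in Section 3.4. The thresholds are zero. The function $F$ is fixed and nondecreasing. The set $\mathcal A$ lies in $[-1,1]$ and has mean zero. The distribution $D$ is *regular*, meaning that each $x^l$ has a bounded density and bounded support.

The letter $C$ denotes constants that depend only on $\mathcal A$.

### 3.2 Bounds for One Unit

In this subsection $x\in\mathbb R^N$, $w\in\mathcal A^N$, and $k$ is an integer with $1\le k<N$.

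#### 3.2.1 Rescaling the Inputs

We use a regularized form of the scaling of Tyler (1987) and Forster (2002); see also Sun, Babu and Palomar (2014).

**Lemma 2** *There is a positive definite matrix $B$ such that $\hat x=x/\sqrt{x^TBx}$ and $\Sigma=\mathbb E\,\hat x\hat x^T$ satisfy $B^{-1}=\mathrm{Id}+k\Sigma$.*

**Proof.** On positive definite matrices consider

$$\Psi(B)=k\,\mathbb E\ln(x^TBx)-\ln\det B+\operatorname{tr}B.$$

Let $\tau_1\ge\dots\ge\tau_N$ be the eigenvalues of $B$, and let $e$ be a top unit eigenvector. Then $x^TBx\ge\tau_1(x\cdot e)^2$. By regularity, $\mathbb E\ln(x\cdot e)^2\ge-C_D$ uniformly over unit vectors $e$. Since $\ln\tau_1\ge\frac1N\sum_i\ln\tau_i$,

$$\Psi(B)\ge\sum_i\big(\tau_i-(1-k/N)\ln\tau_i\big)-kC_D .$$

The right side tends to infinity if any eigenvalue tends to $0$ or $\infty$. So $\Psi$ attains a minimum, where its gradient $k\Sigma-B^{-1}+\mathrm{Id}$ vanishes. ∎

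It follows that $B\preceq\mathrm{Id}$, and that the unit vector $\tilde x=B^{1/2}\hat x$ satisfies

$$\mathbb E\,\tilde x\tilde x^T=\Sigma(\mathrm{Id}+k\Sigma)^{-1}\preceq\mathrm{Id}/k .\tag{9}$$

Taking traces, the eigenvalues $\sigma_i$ of $\Sigma$ satisfy $\sum_i\sigma_i/(1+k\sigma_i)=1$. Hence at most $2k$ of them exceed $1/k$, and the others sum to at most $2$.

Let $P_V$ be the projection onto the span $V$ of the eigenvectors with $\sigma_i>1/k$. We split the rescaled sum as

$$z=\hat x\cdot w=\theta+r,\qquad\theta=\hat x\cdot P_Vw,\qquad r=\hat x\cdot(w-P_Vw).\tag{10}$$

The unit's output is $\mathrm{sgn}(z)$, and $\dim V\le2k$.

#### 3.2.2 The Size of the Weighted Sum

**Lemma 3** *There is $\delta=\delta(\mathcal A)\in(0,\frac18]$ such that every prior $\nu$ on $\mathcal A^N$ satisfies*

$$\mathbb E_{w\sim\nu}\mathbb E_x\,r^2\le4+\frac{4\Delta(\nu)}k,\tag{11}$$

$$D\big\{x:\nu(|z|\ge\delta)<\delta\big\}\le\frac{C(\Delta(\nu)+1)}k.\tag{12}$$

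**Proof.** Let $\Sigma_0=\Sigma(\mathrm{Id}-P_V)$, so that $\mathbb E_xr^2=w^T\Sigma_0w$. Let $\xi$ be a standard Gaussian vector. Under $u$ the coordinates of $w$ are independent, centered and bounded by $1$. Hoeffding's lemma gives

$$\mathbb E_ue^{\frac k4w^T\Sigma_0w}=\mathbb E_\xi\mathbb E_ue^{\sqrt{k/2}\;\xi\cdot\Sigma_0^{1/2}w}\le\mathbb E_\xi e^{\frac k4\xi^T\Sigma_0\xi}=\prod_{\sigma_i\le1/k}\Big(1-\frac{k\sigma_i}2\Big)^{-1/2}\le e^k .$$

Now (5) gives (11).

For (12), let $v>0$ be the variance of a uniform element of $\mathcal A$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $c_0=c_0(\mathcal A)>0$ such that every orthogonal projection $P$ satisfies

$$u\big(|Pw|^2\le\tfrac v2\operatorname{rank}P\big)\le2e^{-2c_0\operatorname{rank}P}.\tag{13}$$

Choose $\delta\le\frac18$ with $\delta^2\le v/8$ and $H_2(2\delta)\ln2\le c_0/2$.

Let $X$ be the set in (12), let $\gamma=D(X)$, and put $q=\lfloor\gamma k/16\rfloor$. It suffices to show that $q\le C(\Delta(\nu)+1)$, and we may assume $q\ge1$.

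By (9), two independent points drawn from $D$ conditioned on $X$ satisfy $\mathbb E(\tilde x\cdot\tilde x')^2\le1/(\gamma k)$. So there are $x_1,\dots,x_q\in X$ for which the Gram matrix $\tilde\Gamma$ of the $\tilde x_i$ satisfies

$$\operatorname{tr}(\tilde\Gamma-\mathrm{Id})^2\le\frac{q^2}{\gamma k}\le\frac q{16}.$$

Thus $\tilde\Gamma$ has at most $q/4$ eigenvalues below $\frac12$. Since $B\preceq\mathrm{Id}$, the Gram matrix of the $\hat x_i$ dominates $\tilde\Gamma$, so it has the same property. By interlacing, so do its principal submatrices.

Consequently, for every $E\subset\{1,\dots,q\}$ with $|E|\ge(1-2\delta)q\ge 3q/4$, there is a projection $P_E$ of rank at least $q/2$ such that

$$\sum_{i\in E}\hat x_i\hat x_i^T\succeq\tfrac12P_E .$$

If $|\hat x_i\cdot w|<\delta$ for all $i\in E$, then $|P_Ew|^2\le2\delta^2q\le\frac v2\operatorname{rank}P_E$.

Let $\mathcal E$ be the set of $w$ for which at most $2\delta q$ indices have $|\hat x_i\cdot w|\ge\delta$. There are at most $e^{c_0q/2}$ choices of $E$, so (13) gives $u(\mathcal E)\le2e^{-c_0q/2}$. On the other hand, every $x_i$ lies in $X$, so Markov's inequality gives $\nu(\mathcal E)\ge\frac12$. Therefore

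$$\Delta(\nu)\ge\nu(\mathcal E)\ln\frac1{u(\mathcal E)}-\ln2\ge\frac{c_0q}4-\frac32\ln2 .\qquad∎$$

### 3.3 Bounds for Two-Layer Networks

Now $\mathcal W=(\mathcal A^N)^K$ and $f_w(x)=F(h_1,\dots,h_K)$, where $h_l=\mathrm{sgn}(w_l\cdot x^l)$. By subadditivity of entropy, the marginals $\nu^l$ of any prior $\nu$ satisfy

$$\sum_l\Delta(\nu^l)\le\Delta(\nu).\tag{14}$$

#### 3.3.1 Decoupling the Units

The next lemma is a version of the conditioning argument of Montanari (2008) and of Raghavendra and Tan (2012).

**Lemma 4** *Let $w\sim\nu$. Let $Y(x,w)=(Y^l(x,w_l))_{l\le K}$, where each $Y^l$ takes at most $b$ values. For every integer $n\ge1$, there is a function $U_1$ of $w$ with $H(U_1)\le nK\ln b$ such that*

$$\mathbb E_{x,U_1}\,\mathrm{KL}\Big(\mathrm{law}(Y\mid U_1,x)\,\Big\|\,\bigotimes_l\mathrm{law}(Y^l\mid U_1,x)\Big)\le\frac{\Delta(\nu)}n .\tag{15}$$

**Proof.** For a vector $Z$ with $K$ components, write $\mathcal T(Z\mid\cdot)=\sum_lH(Z^l\mid\cdot)-H(Z\mid\cdot)$. This is nonnegative, and $\mathcal T(w)\le\Delta(\nu)$.

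Fix points $x_1,\dots,x_n$ and put $Y_i=Y(x_i,w)$. Since $Y_i^l$ is a function of $w_l$,

$$H(w_l\mid Y_{<i})\ge H(Y_i^l\mid Y_{<i})+H(w_l\mid Y_{\le i}),\qquad H(w\mid Y_{<i})=H(Y_i\mid Y_{<i})+H(w\mid Y_{\le i}).$$

Hence $\mathcal T(w\mid Y_{<i})\ge\mathcal T(Y_i\mid Y_{<i})+\mathcal T(w\mid Y_{\le i})$. Summing over $i$ gives $\sum_i\mathcal T(Y_i\mid Y_{<i})\le\Delta(\nu)$.

Average over independent points from $D$. For some $i$ and some fixed $x_1,\dots,x_{i-1}$, the average of $\mathcal T(Y_i\mid Y_{<i})$ over $x_i$ is at most $\Delta(\nu)/n$. This is (15) with $U_1=Y_{<i}$. ∎

#### 3.3.2 Generalization Under Every Nearly Uniform Prior

**Theorem 3** *Under the assumptions of Section 3.1, there are $c_1,c_2>0$, depending only on $\mathcal A$, such that the following holds for $N\ge N_1(\mathcal A,K)$. If $\Delta(\nu)\le c_1K^{-16}W$ and $M\lambda^2\ge W/8$, then*

$$J_\lambda(\nu)\ge c_2K^{-8}W .$$

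**Proof.** Let $w\sim\nu$ and $x\sim D$ be independent, and write $\Delta=\Delta(\nu)$. Put

$$\beta=\delta^2/8,\qquad T=\lceil400K/\beta\rceil,\qquad k=\lfloor\alpha_1K^{-9}N\rfloor,\qquad n=\lfloor\alpha_2K^{-2}k\rfloor .$$

The constants $\alpha_1,\alpha_2\in(0,1)$ are chosen below in terms of $\mathcal A$ alone, and no constant $C$ depends on them.

For large $N$ we have $n\ge\frac12\alpha_1\alpha_2K^{-11}N$, and hence $\Delta/n\le2c_1K^{-4}/(\alpha_1\alpha_2)$. Also $KT\le CK^2$. Choosing $c_1$ last, we can therefore ensure that

$$\Delta\le n\le k,\qquad5KT\sqrt{2\Delta/n}\le\beta/8 .\tag{16}$$

*Step 1: a bounded substitute for each weighted sum.* Apply Section 3.2 to each $x^l$, obtaining $z_l=\theta_l+r_l$. By (11), (14) and (16), $\mathbb Er_l^2\le8$.

Let $\bar\theta_l$ be $\theta_l$ clipped to $[-T,T]$. If $|r_l|>T/2$, put $g_l=0$. Otherwise let $g_l$ be $\bar\theta_l+r_l$ rounded toward zero to a multiple of $1/T$.

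When $|r_l|\le T/2$, either $\bar\theta_l+r_l=z_l$, or these two numbers have the same sign and $|\bar\theta_l+r_l|\ge T/2$. Since $1/T\le\delta/2$, it follows that

$$h_lg_l\ge0,\qquad|g_l|\le2T,\qquad|g_l|\ge\delta/2\ \text{ if }|z_l|\ge\delta\text{ and }|r_l|\le T/2 .\tag{17}$$

Moreover,

$$\mathbb E|g_l-\bar\theta_l-r_l|\le\frac1T+3\,\mathbb E\big[|r_l|\,\mathbf 1\{|r_l|>T/2\}\big]\le\frac{49}T .\tag{18}$$

*Step 2: the side information.* The pair $Y^l=(h_l,g_l)$ takes at most $10T^2$ values. Lemma 4 gives $U_1$ satisfying (15), with $H(U_1)\le nK\ln(10T^2)\le CK^2n$.

As functions of $x$, the $\theta_l(\cdot,w_l)$ lie in a vector space of dimension at most $2k$. Clipping is monotone, so the class of functions $\bar\theta_l(\cdot,w_l)$ has pseudo-dimension at most $2k$. Haussler (1995) proved that a $[0,1]$-valued class of pseudo-dimension at most $s$ has, under any distribution, an $L^1$ net of radius $\zeta$ consisting of at most $e(s+1)(2e/\zeta)^s$ of its members.

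After rescaling, our class has a net of radius $1/T$ in $L^1(D)$ with at most $e(2k+1)(4eT^2)^{2k}$ members. Let $\theta_l^*$ be a member nearest to $\bar\theta_l(\cdot,w_l)$, and put $U=(U_1,\theta_1^*,\dots,\theta_K^*)$. Then

$$H(U)\le CK^2k\le C\alpha_1K^{-8}W .\tag{19}$$

*Step 3: good inputs.* Call the pair $(U_1,x)$ *good* if, for every $l$,

$$\nu_{U_1}(|z_l|\ge\delta)\ge\delta\qquad\text{and}\qquad\nu_{U_1}(|r_l|>T/2)\le\delta/2 .$$

We have $\mathbb E\Delta(\nu_{U_1})=\Delta+H(U_1)$. Apply (12) and (14) to $\nu_{U_1}$ for the first condition, and Markov's inequality for the second. The probability that the pair is not good is at most

$$\frac{C(\Delta+H(U_1)+K)}k+\frac{64K}{\delta T^2}\le C\alpha_2+\frac14 .$$

Choose $\alpha_2$ so that this is at most $\frac12$. By (17), on a good pair

$$\mathbb E\big[\,|g_l|\ \big|\ U_1,x\big]\ge\delta^2/4=2\beta\qquad\text{for every }l.\tag{20}$$

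*Step 4: correlation with the output.* Fix $(U_1,x)$. Let $\mathbb E'$, $\mathrm{Var}'$ and $\mathrm{Cov}'$ refer to the law under which the pairs $(h_l,g_l)$ are independent and have their true conditional marginals. Define

$$\phi_{U_1}(x)=\beta\,\mathbb E'F(h)-\sum_l\mathbb E'g_l,\qquad G=\phi_{U_1}(x)+\sum_lg_l .$$

Then $|\phi_{U_1}|\le3KT$ and $|G|\le5KT$.

Let $\pi_l$ be the probability, under this product law, that changing $h_l$ changes $F$. Independence and monotonicity give $\mathrm{Cov}'(F,g_l)=\pi_l\,\mathrm{Cov}'(h_l,g_l)$. Since $g_l=h_l|g_l|$,

$$\mathrm{Cov}'(h_l,g_l)=\mathbb E'\big[(1-h_l\,\mathbb E'h_l)\,|g_l|\big]\ge(1-|\mathbb E'h_l|)\,\mathbb E'|g_l|\ge\tfrac12\mathrm{Var}'(h_l)\,\mathbb E'|g_l| .$$

It follows that

$$\mathbb E'[FG]\ge\beta(\mathbb E'F)^2+\frac12\sum_l\pi_l\,\mathrm{Var}'(h_l)\,\mathbb E'|g_l| .\tag{21}$$

The right side is always nonnegative. The Efron–Stein inequality states here that $1-(\mathbb E'F)^2\le\sum_l\pi_l\mathrm{Var}'(h_l)$. So by (20), the right side of (21) is at least $\beta$ on every good pair, and its average is at least $\beta/2$.

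We return to the true law using Pinsker's inequality, (15) and (16):

$$\mathbb E[f_w(x)\,G]\ge\frac\beta2-5KT\sqrt{2\Delta/n}\ge\frac{3\beta}8 .\tag{22}$$

*Step 5: the feature space.* Put

$$G^*=\phi_{U_1}+\sum_l(\theta_l^*+r_l).$$

By (18) and the choice of the nets, $\mathbb E|G-G^*|\le50K/T\le\beta/8$. Hence

$$\mathbb E[f_wG^*]\ge\beta/4,\qquad\big(\mathbb E(G^*)^2\big)^{1/2}\le4KT+\sqrt8K\le6KT .$$

Let $\Phi_U$ be spanned by the $W$ coordinate functions of $\hat x^1,\dots,\hat x^K$ together with the single function $\phi_{U_1}+\sum_l\theta_l^*$. For each $w$, the function $G^*(\cdot,w)$ lies in $\Phi_U$. Cauchy–Schwarz gives

$$a=\mathbb E\|\Pi_Uf_w\|^2\ge\Big(\frac\beta{24KT}\Big)^2\ge\frac1{CK^4}.$$

Apply Lemma 1 with $m=W+1\le16M\lambda^2$. Since $M\ge2$, the first term of (8) is at least $a^2M\lambda^2/136\ge K^{-8}W/C$. By (19), we can choose $\alpha_1$ so that $H(U)$ is at most half of this last quantity. ∎

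### 3.4 Proof of Theorem 2

We now drop the assumptions of Section 3.1.

*Large samples.* On $M$ fixed inputs, the networks (2) produce at most $2^{2^K}(M+1)^K|\mathcal A|^W$ dichotomies. By Chernoff's bound, each makes at most $\epsilon M$ errors with probability at most $e^{-MR(\epsilon)}$. For $M>2M_\epsilon$ and large $N$, this gives

$$P_\epsilon(M)\le e^{-MR(\epsilon)/4}\le2^{-W/2}.$$

So let $(1-c_K)M_\epsilon\le M\le2M_\epsilon$, and suppose for a contradiction that $P_\epsilon(M)>e^{-c_KW}$.

*Removing the thresholds.* Consider a network that fits the sample. If unit $l$ outputs $+1$ on every sample point, put $j_l=0$ and replace the unit by the constant $+1$. Otherwise choose $j_l$ to maximize $w_l\cdot x_{j_l}^l$ among the values that are at most $t_l$, and replace $t_l$ by $w_l\cdot x^l_{j_l}$. No output on the sample changes.

There are at most $2^{2^K}(M+1)^K=e^{o(N)}$ choices of $(F,j_1,\dots,j_K)$. Fix a choice for which the probability that some $w$ fits is largest. Select $K$ indices that include all the nonzero $j_l$, and fix the examples at those indices so that the conditional probability of a fit is at least its average.

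The remaining $M'=M-K$ examples are independent. With probability at least $e^{-2c_KW}$, some $w$ fits them with tolerance $\epsilon'=\epsilon M/M'=\epsilon+o(1)$.

*Making the distribution regular.* For each $x$, the output of unit $l$ is now either $+1$ or $\mathrm{sgn}(w_l\cdot(x^l-x^l_{j_l}))$. As a function of $w_l\in\mathcal A^N$, it is the sign of an affine function that vanishes nowhere on $\mathcal A^N$; ties are removed by subtracting a small positive number.

This property survives an affine change of the alphabet and a negation of the unit's output. We may therefore assume that $\mathcal A\subset[-1,1]$ has mean zero and that $F$ is nondecreasing.

Fix a nonzero $a_0\in\mathcal A$. Every affine function of $w_l$ has the form $(w_l,a_0)\cdot x'$ with $x'\in\mathbb R^{N+1}$. Only finitely many sign patterns on $\mathcal A^N$ occur, and each is realized by a nonempty open set of vectors $x'$. Choose a ball inside each of these sets, and replace $x^l$ by a uniform point of the ball belonging to its pattern.

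The new input distribution is regular. The old classifiers are exactly the zero-threshold networks whose last weight in each unit equals $a_0$. Allowing these last weights to vary can only increase the probability of a fit. We are now in the setting of Theorem 3, with $W'=K(N+1)$ weights and a fitting probability $p\ge e^{-2c_KW}$.

*The contradiction.* Put $\rho'=1-2\epsilon'$. We have $M'R(\epsilon')=MR(\epsilon)-o(N)$. For small $c$ and large $N$, (3) therefore gives $W'/2\le M'\rho'^2\le CW$. Also

$$\Delta_0=W'\ln|\mathcal A|-M'R(\epsilon')+\ln(1/p)\le Cc_KW .$$

Theorem 1 produces a prior with

$$\Delta(\nu)\le Cc\,K^{-16}W,\qquad J_{\rho'/2}(\nu)\le C\sqrt c\,K^{-8}W .$$

If $Cc\le c_1$, Theorem 3 applies with $\lambda=\rho'/2$ and gives $J_{\rho'/2}(\nu)\ge c_2K^{-8}W$. For sufficiently small $c$ the two bounds are incompatible. None of the estimates depends on $D$. ∎

### 3.5 Comparison with the VC-Dimension

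**Corollary 1** *Let the weights be $\pm1$, and let $d$ be the VC-dimension. For each of the following classes there is $c'>0$ such that $C_0^-\le(1-c')d$ for all large $N$ and every input distribution:*

*(a) one neuron with $\pm1$ inputs and an integer threshold in $[-N,N]$;*

*(b) one neuron with real inputs and zero threshold;*

*(c) for fixed $L$, the $(N-2L-1)$ network with real inputs, integer hidden thresholds, alternating second-layer weights and zero output threshold.*

**Proof.** By Theorem 2 it suffices to show that $d\ge(1-o(1))W$.

For (a) and (b) this is known (Mertens and Engel, 1997). In (a), take the inputs $\mathbf 1-2e_i$ and the threshold $\sum_jw_j$. The $i$th output is $-w_i$, so $d\ge N$. In (b), take the inputs $e_i$.

For (c), let $K=2L$ and use zero hidden thresholds. No hidden unit will have a zero weighted sum, so the second-layer signs can be absorbed into the first layer. Reserve $K$ input coordinates, and let the weights on them form an invertible $K\times K$ sign matrix $Z$. One such matrix has $+1$ on and below the diagonal and $-1$ above it.

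For each $l$, choose $v_l$ so that $Zv_l$ has entry $0$ at position $l$, entry $2$ at $L$ other positions, and entry $-2$ at the remaining $L-1$. Consider the input equal to $v_l$ on the reserved coordinates and to $e_i$ on the rest. Its hidden outputs sum to $1+w_{li}$, so the network outputs $w_{li}$. Hence $d\ge K(N-K)=W-K^2$. ∎

## 4 Discussions

The bound has two implications for the relationship between memorization and generalization.

1) It limits what can be gained by selecting a distribution and a training rule. Ji and Psaltis obtained a capacity of about $N/(\pi^2\epsilon'^2)$ for a binary neuron at tolerance $\frac12-\epsilon'$. By Theorem 2 and (3), no choice gives more than $(1-c)N\ln2/(2\epsilon'^2)$ for large $N$, with $c$ independent of $\epsilon'$. At zero tolerance, Corollary 1 shows that the capacity stays below the VC-dimension by a constant factor for the classes listed there.

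2) Ji and Psaltis found that uniform generalization comes after memorization. For the networks (2), a weak form of generalization begins before the counting bound is reached, under every nearly uniform prior (Theorem 3). Theorem 1 shows that this costs storage capacity. Its proof combines the comparison of random and planted instances (Achlioptas and Coja-Oghlan, 2008) with a transportation argument (Marton, 1986). It is related to the suggestion of Mimura and Okada (2006) that reaching the Shannon bound may require zero overlap between solutions.

Independence of the samples cannot be dropped, as the shattered sets of Section 3.5 show. Shinzato and Kabashima (2008) also predicted that mutually orthogonal samples raise the capacity of a binary neuron to about $0.94N$. Monotonicity enters the estimates only in Step 4 of Theorem 3. Some such condition appears necessary, since replica calculations indicate that parity trees attain the counting bound (Mimura and Okada, 2006).

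We have not optimized $c$ or the exponent $16$, and the theorem gives no fixed relative gap as $K\to\infty$. For one binary neuron, the Gaussian results cited in Section 1 and Theorem 2 place the best zero-error capacity per weight between $0.833$ and $1-c$. It remains open whether any distribution does better than the Gaussian.
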